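\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\Del}{\bm{\Delta}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
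\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Bp}{B^{\mathrm{pair}}}

\begin{document}
\title{Near-Minimax Estimation of Pairwise Missing-Mass and Quadratic Functionals, and a Barrier at Order Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The missing mass is a sum of terms, each involving the count and the unknown parameter of a single symbol. Many related quantities couple several symbols. We ask whether a data-dependent functional of interaction order $d$ can be estimated, at nearly the minimax mean-squared error, by an estimator of the same order. The model consists of $M$ independent observations with deterministic parameters in a product set. For $d=2$ we derive a semidefinite lower bound that holds for all estimators. We then show that pairwise estimators are minimax up to three kinds of factors. The factor is a constant for missing-mass features of fixed degree in the Poisson model with arbitrary upper limits on the intensities. It is $O(q^8)$ when each parameter takes at most $q$ values. It is polynomial in $r$ and $\log M$ in every model with countable observation alphabets and $r$ features per coordinate. As a consequence, quadratic estimators are minimax up to an absolute constant for every quadratic form of a mean observed in white Gaussian noise, over every compact, solid, quadratically convex set. For $d=3$ the answer is negative. For a weighted missing mass, and for a cubic polynomial of a Gaussian mean in a box, every estimator of order $D\ge3$ loses a factor of at least a constant times $\sqrt M/(D^6\log^2M)$.
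\end{abstract}

\section{Introduction}
How complicated must an estimator be, compared with the quantity that it estimates? For the missing mass the answer is reassuring. The target is a sum over symbols, the Good-Turing estimator \cite{Good,Robbins} is another sum over symbols, and no estimator has an asymptotically smaller worst-case mean-squared error (MSE) \cite{YiYou}.

Cohen, Routtenberg, and Tong \cite{CRT} called for a non-Bayesian estimation theory for this kind of target, which depends on both the data and the deterministic parameters. Their program has two parts: a computable lower bound, and an estimator derived from that bound. They obtained a Cram\'er-Rao-type bound for a prescribed bias. To keep it tractable, they used a cost function from which the cross terms between different symbols are removed.

Interactions between symbols, however, are often part of the target itself. This is the case for the mass of a given set of pairs of unseen symbols, and for the realized squared error of the Good-Turing estimator. It is also the case in estimation after selection \cite{RT}, where the weight of one parameter is decided by the observations of the others. The usual estimator of a target with $d$-fold interactions is a statistic with $d$-fold interactions. In this paper we study whether that choice is justified, and carry out the two-part program for $d=2$.

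\subsection{Summary of results}
We consider independent observations, a product parameter set, and the true MSE, with no unbiasedness requirement.
\begin{itemize}
\item We derive a lower bound on the minimax MSE of any pairwise functional (Theorem \ref{thm:bound}). It is the value of a semidefinite program. Under a condition on the individual coordinates, the solution of the program yields an estimator that nearly attains it (Theorem \ref{thm:attain}).
\item We deduce that pairwise estimators are nearly minimax for pairwise functionals, whatever the pattern and signs of the interactions (Theorem \ref{thm:main}). The loss is independent of $M$ for parameter sets of bounded size, for Poisson missing-mass features of fixed degree, and for quadratic Gaussian features. For arbitrary models with countable alphabets and a bounded number of features per coordinate, it is polylogarithmic in $M$.
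\item We give the minimax MSE, up to absolute constants, of every pairwise missing mass in the Poisson model with upper limits on the intensities (Corollary \ref{cor:mm}). We do the same for every quadratic form of a Gaussian mean over a compact, solid, quadratically convex set (Corollary \ref{cor:gauss}).
\item We show that the principle ends at order two. At order three, estimators of order up to $M^{1/13}$ can lose a polynomial factor, even with two-valued parameters (Theorem \ref{thm:three}). At order two, a polynomial dependence on the complexity of a single coordinate is unavoidable (Theorem \ref{thm:local}).
\end{itemize}
The constants are not optimized. Our Poisson results do not impose a constraint on the sum of the intensities, so they do not cover the multinomial model of \cite{CRT}.

\subsection{Related works}
The minimax MSE of the ordinary missing mass was bounded in \cite{RTS,ABKS} and determined asymptotically in \cite{YiYou}. Zhang \cite{Zhang} developed asymptotic information bounds for sums of data-dependent terms with random parameters. Bounds for suitably unbiased estimation after selection appear in \cite{RT}, and the missing mass of a data-selected region is studied in \cite{FKRTT}.

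General optimality theorems are available at order one. Affine estimators of linear functionals are nearly minimax in Gaussian models over convex sets \cite{Donoho}. Additive estimators of additive functionals are nearly optimal under various side conditions \cite{VV,PW}. Our use of convex duality follows these works, especially \cite{PW}.

At order two, Donoho and Nussbaum \cite{DN} and Fan \cite{Fan} treated \emph{diagonal} quadratic forms of a Gaussian mean, which are still additive over the coordinates. Cai and Low \cite{CL} showed that quadratic estimators can fail over sets that are not quadratically convex. Juditsky and Nemirovski \cite{JN} construct estimators of general quadratic forms by convex programming. We are not aware of an earlier constant-factor optimality theorem for arbitrary interaction matrices, or of an earlier failure of polynomial estimators for a polynomial functional over a box.

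Our main proof projects an arbitrary estimator in the manner of Hoeffding \cite{Hoeffding} and H\'ajek \cite{Hajek}, but under a \emph{random} product prior. The trigonometric substitution that defines this prior, and the power-series inversion that follows it, are inspired by Krivine's proof of Grothendieck's inequality (see \cite{Pisier}). The passage from boxes to quadratically convex sets is the hardest-rectangle idea of \cite{DLM,DN}.

\subsection{Organization and notation}
Section \ref{sec:model} describes the model. Section \ref{sec:bound} contains the bound, its attainability, and special cases. Section \ref{sec:limits} contains the negative results, and Section \ref{sec:concl} concludes. All proofs are in the appendices.

We write $\E_\theta$ and $\|\cdot\|_\theta$ for the expectation and the $L^2$ norm under the parameter $\theta$. The Frobenius (Hilbert-Schmidt) norm is $\|\cdot\|_F$, and $\|\bA\|_{\infty\to p}=\max_{\|\by\|_\infty\le1}\|\bA\by\|_p$. The standard basis vectors are $\be_i$. A correlation matrix is a positive semidefinite matrix with unit diagonal. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. We use the minimax theorem in the following form \cite{KyFan}: $\inf_a\max_bF(a,b)=\max_b\inf_aF(a,b)$ if $F$ is convex in $a$ on a convex set, and concave and continuous in $b$ on a compact convex set.

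\section{Non-Bayesian Estimation of Functionals with Interactions}
\label{sec:model}
In this section we define the model and the risks, and give examples.

\subsection{Non-Bayesian model}
We observe $\bX=(X_1,\dots,X_M)$ with independent entries $X_m\sim P_{m,\theta_m}$. The deterministic vector $\bth$ lies in $\Omega=\Theta_1\times\dots\times\Theta_M$. The $M$ families of distributions may all be different. The target is a real functional $T(\bX,\bth)$.

\begin{definition}
A functional has \emph{order} $d$ if it is a sum of square-integrable terms, each depending on at most $d$ of the pairs $(X_m,\theta_m)$. An estimator has order $D$ if it is a sum of square-integrable terms, each depending on at most $D$ of the $X_m$. Estimators of order two are called \emph{pairwise}.
\end{definition}

A polynomial of degree $D$ in $\bX$ has order $D$. We compare the risks
\begin{equation}
R^*=\inf_{\hat T}\sup_{\bth\in\Omega}\E_{\bth}(\hat T-T)^2,
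\qquad
R_D=\inf_{\hat T\text{ of order }D}\ \sup_{\bth\in\Omega}\E_{\bth}(\hat T-T)^2 .
\end{equation}

\begin{definition}
A \emph{feature space} $\cU_m$ is a linear space of functions of $(x_m,\theta_m)$ that contains the constants and whose elements are square integrable for every $\theta_m$. A \emph{pairwise functional} is a finite sum of products $uu'$ with $u\in\cU_l$, $u'\in\cU_m$, $l\ne m$, and of single features.
\end{definition}

\subsection{Missing-mass functionals}
\label{sub:examples}
In the \emph{Poisson model}, $X_m\sim\mathrm{Poisson}(\theta_m)$ is the count of the $m$th symbol and $\Theta_m=[0,b_m]$, with arbitrary known limits $b_m>0$. Put
\begin{equation}
u_m=\theta_m\ind{X_m=0},\qquad \hat u_m=\ind{X_m=1},\qquad y_m=1-2\cdot\ind{X_m=0}.
\label{eq:u}
\end{equation}
If $\bth/N$ is a probability vector, then $\sum_mu_m/N$ is the missing mass and $\sum_m\hat u_m/N$ is the Good-Turing estimator. For an integer $s\ge1$, the \emph{missing-mass features of degree $s$} are
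\begin{equation}
\cU_m=\operatorname{span}\big\{1,\ \theta_m^i\ind{x_m=k}:\ i,k\ge0,\ i+k\le s\big\}.
\label{eq:features}
\end{equation}
The following are pairwise functionals with $s\le2$:
\begin{itemize}
\item the pairwise missing mass $\sum_{l\ne m}A_{lm}u_lu_m$;
\item the realized squared error $\big(\sum_m(\hat u_m-u_m)\big)^2$, with all its cross terms;
\item the weighted missing mass $\sum_mw_m(\by)u_m$, when the weights $w_m$ are affine in the vector $\by$ that records which symbols were seen.
\end{itemize}
With quadratic weights, the last functional has order three.

In the \emph{Gaussian model}, $X_m\sim\mathcal N(\theta_m,1)$ and $\Theta_m=[-b_m,b_m]$.

\section{The Pairwise Bound}
\label{sec:bound}
Subsection \ref{sub:test} introduces the ingredients of the bound, which is stated in Subsection \ref{sub:bound}. Subsection \ref{sub:attain} treats attainability, and Subsection \ref{sub:special} gives closed forms.

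\subsection{Test priors and Fisher information}
\label{sub:test}
For each $m$, choose $q$ finitely supported probability measures $\rho_{m,1},\dots,\rho_{m,q}$ on $\Theta_m$, with repetitions allowed. We call them \emph{test priors}, or test points if they are point masses. Draw $J_m$ uniformly from $\{1,\dots,q\}$, then $\theta_m\sim\rho_{m,J_m}$, and then $X_m\sim P_{m,\theta_m}$. Let $Q_m$ be the law of $Z_m=(J_m,\theta_m,X_m)$, and let $Q=\prod_mQ_m$.

Let $\cH_m$ be the zero-mean subspace of $L^2(Q_m)$, and let $\cO_m\subset\cH_m$ consist of the functions of $X_m$ alone. Put $\cH=\bigoplus_m\cH_m$ and $\cO=\bigoplus_m\cO_m$, and let $\bP$ be the orthogonal projection onto $\cO$. If the law of $J_m$ is perturbed in the direction $s(J_m)$, the resulting score of $X_m$ is $\bP s$. Choose an orthonormal basis $s_{m,1},\dots,s_{m,q-1}$ of the zero-mean functions of $J_m$ that diagonalizes the Fisher information matrix:
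\begin{equation}
\langle\bP s_{m,j},\bP s_{m,j'}\rangle=0,\qquad j\ne j'.
\label{eq:fim}
\end{equation}
Set $s_{m,0}=0$ and $I=\{(m,j):1\le m\le M,\ 0\le j<q\}$. Define $\bS:\mathbb R^I\to\cH$ by
\begin{equation}
\bS\bmu=\frac1{2q}\sum_{i\in I}\mu_is_i .
\end{equation}

A \emph{kernel} is a family of functions $K_{lm}=K_{ml}\in\cH_l\otimes\cH_m$, one for each unordered pair $l\neq m$. We identify it with the self-adjoint operator on $\cH$ given by $(\bK\mathbf v)_m=\sum_{l\ne m}\E_Q[K_{lm}v_l\mid Z_m]$. Thus $\|\bK\|_F^2=2\sum_{l<m}\|K_{lm}\|^2$, and the matrix $\bS^*\bK\bS$ has zero diagonal. A kernel is \emph{observable} if $\bK=\bP\bK\bP$, that is, if it depends only on the observations.

Centering every feature under $Q$ writes a pairwise functional as
\begin{equation}
T=T_0+\sum_mt_m+\sum_{l<m}T_{lm},
\label{eq:hoeff}
\end{equation}
where $T_0$ is a constant, $\bt=(t_m)\in\cH$, and $\bT=(T_{lm})$ is a kernel.

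\subsection{The lower bound}
\label{sub:bound}
For $\bh\in\cH$ and a kernel $\bK$, define
\begin{align}
\|\bh\|_{[1]}&=\max\big\{\|\bS^*\bh\|_1,\ \|\bh\|\big\},\\
\|\bK\|_{[2]}&=\max\Big\{\max_{\Sig}|\tr(\bS^*\bK\bS\Sig)|,\ \max_{\Sig}\|\bK\bS\Sig^{1/2}\|_F,\ \|\bK\|_F\Big\},
\label{eq:norm2}
\end{align}
where $\Sig$ runs over the $I\times I$ correlation matrices. The three entries in \eqref{eq:norm2} control the bias, the first-order variance, and the second-order variance of a pairwise error. We have
\begin{equation}
|\langle\bS\bmu,\bK\bS\bmu\rangle|\le\|\bmu\|_\infty^2\|\bK\|_{[2]},\qquad
\|\bK\bS\bmu\|\le\|\bmu\|_\infty\|\bK\|_{[2]}.
\label{eq:vertex}
\end{equation}
Indeed, on the unit cube both left-hand sides are largest at a vertex, where $\bmu\bmu^T$ is a correlation matrix. The \emph{pairwise bound} is
\begin{equation}
\Bp=\max\Big\{\inf_{\bg\in\cO}\|\bg-\bt\|_{[1]}^2,\ \inf_{\bG\text{ observable}}\|\bG-\bT\|_{[2]}^2\Big\}.
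\label{eq:B}
\end{equation}

\begin{theorem}
\label{thm:bound}
For every product model, every pairwise functional, and every choice of test priors,
\[
R^*\ge\Bp/150^2 .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:bound}.
\end{IEEEproof}

Suppose that $\dim\cU_m\le r$. Then $\cH_m$ may be replaced in \eqref{eq:B} by the span of the centered features, the $s_{m,j}$, and their images under $\bP$. This span is invariant under $\bP$, and compressing to it increases neither norm. Moreover, $\max_{\Sig}\tr(\bA\Sig)$ is the least trace of a diagonal matrix that dominates $\bA$. Hence, given the inner products within each coordinate, $\sqrt{\Bp}$ is the value of a semidefinite program of size polynomial in $M(r+q)$.

\subsection{Attainability}
\label{sub:attain}
The following condition involves one coordinate at a time. It says that an estimator of a feature that is accurate under the test priors can be converted linearly into one that is accurate everywhere.

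\medskip\noindent
\textbf{C.1)} There is $\kappa\ge1$ such that, for each $m$, some linear map $\cL_m$ from bounded functions of $x_m$ to functions of $x_m$ satisfies
\begin{align}
\|\cL_mg-u\|_\theta&\le\kappa\,\|g-u\|_{Q_m},\label{eq:C1}\\
|\E_\theta(\cL_mg-u)|&\le\kappa\Big(\max_j\big|\E_{Q_m}[g-u\mid J_m=j]\big|+M^{-1/2}\|g-u\|_{Q_m}\Big)\label{eq:C2}
\end{align}
for all bounded $g$, all $u\in\cU_m$, and all $\theta\in\Theta_m$.
\medskip

Given near-minimizers $\bg$ and $\bG$ in \eqref{eq:B}, built from finitely many bounded functions, define the pairwise estimator
\begin{equation}
\hat T=T_0+\sum_m\cL_mg_m+\sum_{l<m}(\cL_l\otimes\cL_m)G_{lm}.
\label{eq:est}
\end{equation}

\begin{theorem}
\label{thm:attain}
Let $T$ be a pairwise functional and let Condition C.1 hold. Then the estimators \eqref{eq:est} give
\[
R_2\le81\,\kappa^4q^6\,\Bp .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:attain}.
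\end{IEEEproof}

Verifying Condition C.1 leads to the main result.

\begin{theorem}
\label{thm:main}
Let $M\ge2$, and let $T$ be a pairwise functional in a product model. Then
\[
R^*\le R_2\le\gamma R^*
\]
in each of the following cases.
\begin{enumerate}
\item[(a)] Every $\Theta_m$ has at most $q$ elements, the features are arbitrary, and $\gamma=Cq^8$.
\item[(b)] The model is the Poisson model, the features are \eqref{eq:features}, and $\gamma$ depends only on $s$.
\item[(c)] The model is the Gaussian model, $\cU_m=\operatorname{span}\{1,\theta_m,\theta_m^2\}$, and $\gamma=C$.
\item[(d)] Each $X_m$ takes values in a countable set, $\dim\cU_m\le r$, the sets $\Theta_m$ and the distributions are arbitrary, and $\gamma=Cr^{24}\log^{16}M$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:main}.
\end{IEEEproof}

In cases (a)--(c) the proof gives explicit test points and maps $\cL_m$. The factor $\gamma$ is then independent of $M$, of the limits $b_m$, and of the coefficients of $T$.

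\subsection{Special cases}
\label{sub:special}
\subsubsection{Pairwise missing mass}
Let $\bu$ and $\hat\bu$ have the entries \eqref{eq:u}, and let $\Del$ be the diagonal matrix with entries $\beta_m=\min\{b_m,1\}$.

\begin{corollary}
\label{cor:mm}
In the Poisson model, let $T=\bu^T\bA\bu$, where $\bA$ is symmetric with zero diagonal. Then
\begin{equation}
\sqrt{R^*}\asymp\min_{\bG}\Big\{\|\Del(\bA-\bG)\Del\|_{\infty\to1}+\|\Del^{1/2}\bG\Del\|_{\infty\to2}+\|\Del^{1/2}\bG\Del^{1/2}\|_F\Big\},
\label{eq:mm}
\end{equation}
where $\bG$ is symmetric with zero diagonal. For a minimizer $\bG$, the estimator $\hat\bu^T\bG\hat\bu$ has worst-case MSE at most $CR^*$.
\end{corollary}
\begin{IEEEproof}
See Appendix \ref{app:cor}.
\end{IEEEproof}

The choice $\bG=\bA$ is the unbiased Good-Turing rule. The choice $\bG=\mathbf 0$ is the maximum likelihood plug-in, which gives no mass to unseen symbols. Up to a constant, the best that any estimator can do is to split $\bA$ between these two rules.

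\subsubsection{Quadratic forms of a Gaussian mean}
Here the parameter set need not be a product. Let $\mathcal T\subset[0,\infty)^M$ be nonempty, compact, convex, and closed under decreasing any coordinate. We call $\Omega=\{\bth:(\theta_1^2,\dots,\theta_M^2)\in\mathcal T\}$ a compact, solid, quadratically convex set. Examples are boxes, ellipsoids, and weighted $\ell_p$ balls with $p\ge2$, centered at the origin and aligned with the axes.

\begin{corollary}
\label{cor:gauss}
Let $\bX\sim\mathcal N(\bth,\mathbf I)$, with $\bth$ in such a set $\Omega$, and let $T=\bth^T\bA\bth$ for any symmetric $\bA$. Then
\begin{equation}
\sqrt{R^*}\asymp\min_{\bG=\bG^T}\Big\{\max_{\bth\in\Omega}|\bth^T(\bA-\bG)\bth|+\max_{\bth\in\Omega}\|\bG\bth\|+\|\bG\|_F\Big\}.
\label{eq:gauss}
\end{equation}
For a minimizer $\bG$, the estimator $\bX^T\bG\bX-\tr\bG$ has worst-case MSE at most $CR^*$.
\end{corollary}
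\begin{IEEEproof}
See Appendix \ref{app:cor}.
\end{IEEEproof}

\section{Limits of Low-Order Estimation}
\label{sec:limits}
In this section we show that Theorem \ref{thm:main} cannot be extended to order three, and that its dependence on $q$ and $r$ cannot be removed.

\subsection{Order three}
\begin{theorem}
\label{thm:three}
Let $M=k^4+k^3$ for an integer $k\ge2$. In each of the following settings there are limits $b_m$ and a functional $T$ of order three such that
\begin{equation}
R_D\ge c\,\frac{\sqrt M}{D^6\log^2M}\,R^*\qquad\text{for every }D\ge3 .
\label{eq:gap}
\end{equation}
\begin{enumerate}
\item[(a)] The Poisson model, with a weighted missing mass $T=\sum_mw_m(\by)u_m$ whose weights are quadratic polynomials with values in $[0,1]$.
\item[(b)] The Gaussian model, with a cubic polynomial $T$ in $\bth$.
\end{enumerate}
Both statements remain true if each $\Theta_m$ is replaced by its two endpoints.
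\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:three}.
\end{IEEEproof}

Thus affine weights can always be handled by pairwise estimators, while quadratic weights may require order $M^{1/12-o(1)}$. The better estimator in case (a) is simple. It discards the $k^3$ largest weights and applies the Good-Turing rule to the rest. An estimator of low order cannot imitate this sorting step.

\subsection{Complexity of a single coordinate}
\begin{theorem}
\label{thm:local}
For every $n\ge4$ there are a product model with finite alphabets and a pairwise functional such that $M=n+1$, $|\Theta_m|\le Cn^2$, $\dim\cU_m\le n+1$, and
\[
R^*\le7/\sqrt n,\qquad R_D\ge1/(16D^2)\quad\text{for every }D\ge1 .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:local}.
\end{IEEEproof}

Hence the factor in Theorem \ref{thm:main}(a) must grow at least as $q^{1/4}$. Likewise, the power of $r$ in case (d) cannot be replaced by a power of $\log r$.

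\section{Conclusion}
\label{sec:concl}
We studied data-dependent functionals with interactions in product models. For pairwise functionals, one semidefinite program gives a lower bound for all estimators and, under Condition C.1, a pairwise estimator that nearly attains it. This determines, up to constants, the minimax MSE of pairwise missing masses in the Poisson model with upper limits, and of Gaussian quadratic forms over compact, solid, quadratically convex sets. At order three, estimators of bounded order can be polynomially worse than minimax. Two questions are left open: whether the logarithm in Theorem \ref{thm:main}(d) is needed, and what happens when a sum constraint is imposed together with the limits $b_m$.

\appendices
\section{Proof of Theorem \ref{thm:bound}}
\label{app:bound}
By homogeneity, it is enough to assume that some estimator $\hat T$ has an error $\varepsilon=\hat T-T$ with $\E_{\bth}\varepsilon^2\le1$ on $\Omega$, and to prove that $\Bp\le150^2$.

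\subsection{Projections of the error}
We have $\sum_js_{m,j}^2=q-1$ pointwise. Hence $|(\bS\bmu)_m|\le1/2$ for $\bmu\in[-1,1]^I$. Let $\E^{\bmu}$ denote expectation under the product law with density $\prod_m(1+(\bS\bmu)_m)$ with respect to $Q$. This density changes only the law of the labels $J_m$, so $\E^{\bmu}\varepsilon^2\le1$. Define:
\begin{itemize}
\item $\phi(\bmu)=\E^{\bmu}\varepsilon$;
\item $h_m(\bmu)$, the orthogonal projection of $\E^{\bmu}[\varepsilon\mid Z_m]$ onto $\cH_m$;
\item $K_{lm}(\bmu)$, the orthogonal projection of $\E^{\bmu}[\varepsilon\mid Z_l,Z_m]$ onto $\cH_l\otimes\cH_m$.
\end{itemize}
The projections are taken in $L^2(Q)$, and all three objects are polynomials in $\bmu$.

The norm of $h_m$ is the $L^2(Q)$ distance from $\E^{\bmu}[\varepsilon\mid Z_m]$ to the constants. The norm of $K_{lm}$ is the distance from $\E^{\bmu}[\varepsilon\mid Z_l,Z_m]$ to the sums $f(Z_l)+f'(Z_m)$. Under $\E^{\bmu}$, the same distances are the norms of mutually orthogonal Hoeffding components of $\varepsilon$. Each factor of the density is at least $1/2$, so
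\begin{equation}
|\phi(\bmu)|\le1,\qquad\|\bh(\bmu)\|^2\le2,\qquad\|\bK(\bmu)\|_F^2\le8 .
\label{eq:A1}
\end{equation}
Differentiating the density gives
\begin{equation}
\partial_i\phi(\bmu)=\langle\bh(\bmu),\bS\be_i\rangle,\qquad\partial_i\bh(\bmu)=\bK(\bmu)\bS\be_i .
\label{eq:A2}
\end{equation}
By independence, $\E^{\bmu}[\hat T\mid Z_l,Z_m]$ depends only on $(X_l,X_m)$, and $\E^{\bmu}[\hat T\mid Z_m]$ depends only on $X_m$. Together with \eqref{eq:hoeff}, this yields
\begin{equation}
\bK(\bmu)+\bT\ \text{is observable},\qquad\bh(\bmu)+\bt+\bT\bS\bmu\in\cO .
\label{eq:A3}
\end{equation}
Every $\bK(\bmu)$ is thus a candidate for $\bG-\bT$ in \eqref{eq:B}. We construct a weighted average of these candidates that has small norm.

\subsection{Blockwise multiplication}
For $i=(m,j)$ with $j\ge1$, let $\cH_i=\operatorname{span}\{s_i,\bP s_i\}$. These spaces are mutually orthogonal by \eqref{eq:fim}, and each is invariant under $\bP$. Let $\cH_{(m,0)}$ be their orthogonal complement in $\cH_m$. This is the classical decomposition of a pair of subspaces by principal angles. The projections $\Pi_i$ onto $\cH_i$ sum to the identity, commute with $\bP$, and satisfy $\Pi_i\bS\be_i=\bS\be_i$.

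For a symmetric $I\times I$ matrix $\bV$, put
\[
\bV\circ\bK=\sum_{i,i'}V_{ii'}\,\Pi_i\bK\Pi_{i'} .
\]
This operation maps kernels to kernels, and observable kernels to observable kernels. Between two matrices, $\circ$ denotes the entrywise product.

\begin{lemma}
\label{lem:schur}
If $\bV$ is a correlation matrix, then $\|\bV\circ\bK\|_{[2]}\le\|\bK\|_{[2]}$.
\end{lemma}
\begin{IEEEproof}
The Frobenius norm does not increase, since $|V_{ii'}|\le1$. For a correlation matrix $\Sig$, the product $\bV\circ\Sig$ is again a correlation matrix, and
\[
\tr\big(\bS^*(\bV\circ\bK)\bS\Sig\big)=\tr\big(\bS^*\bK\bS(\bV\circ\Sig)\big).
\]
For the remaining entry, write $V_{ii'}=\langle a_i,a_{i'}\rangle$ and $\Sigma_{ii'}=\langle z_i,z_{i'}\rangle$ with unit vectors, and let $k_{ii'}=\Pi_i\bK\bS\be_{i'}$. Contraction with the unit vector $a_i$ does not increase norms, so
\[
\|(\bV\circ\bK)\bS\Sig^{1/2}\|_F^2
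=\sum_i\Big\|\sum_{i'}\langle a_i,a_{i'}\rangle\,k_{ii'}\otimes z_{i'}\Big\|^2
\le\sum_i\Big\|\sum_{i'}k_{ii'}\otimes z_{i'}\otimes a_{i'}\Big\|^2 .
\]
The right-hand side equals $\|\bK\bS(\bV\circ\Sig)^{1/2}\|_F^2$.
\end{IEEEproof}

\subsection{Gaussian averaging}
For a correlation matrix $\Sig$, let $\bxi\sim\mathcal N(\mathbf0,\Sig)$ and $\bC=\sum_i\cos(\xi_i)\Pi_i$. With the sine applied entrywise, define
\[
\bK^{\Sig}=\E[\bC\,\bK(\sin\bxi)\,\bC],\qquad
W^{\Sig}_{ii'}=\E[\cos\xi_i\cos\xi_{i'}]=e^{-1}\cosh\Sigma_{ii'} .
\]
By \eqref{eq:A1} and \eqref{eq:A3},
\begin{equation}
\|\bK^{\Sig}\|_F^2\le8,\qquad\bK^{\Sig}+\bW^{\Sig}\circ\bT\ \text{is observable}.
\label{eq:A4}
\end{equation}

We first show that
\begin{equation}
\|\bK^{\Sig}\bS\Sig^{1/2}\|_F^2\le8 .
\label{eq:A5}
\end{equation}
Let $\tilde\bh(\bxi)=\bC\,\bh(\sin\bxi)$. By \eqref{eq:A2},
\[
\E\,\partial_i\tilde\bh=\bK^{\Sig}\bS\be_i-\mathbf Y\be_i,\qquad\text{where }\mathbf Y\be_i=\E[\sin(\xi_i)\,\Pi_i\bh(\sin\bxi)] .
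\]
Write $\bxi=\Sig^{1/2}\bm\zeta$ with $\bm\zeta$ standard Gaussian. Integration by parts shows that the columns of $(\E\nabla\tilde\bh)\Sig^{1/2}$ are $\E[\zeta_i\tilde\bh]$. By Bessel's inequality, its squared Frobenius norm is at most $\E\|\tilde\bh\|^2\le2$. The columns of $\mathbf Y$ are orthogonal and $\Sig$ has unit diagonal, so $\|\mathbf Y\Sig^{1/2}\|_F^2=\sum_i\|\mathbf Y\be_i\|^2\le2$. The triangle inequality gives \eqref{eq:A5}.

Now fix three correlation matrices $\Sig_+,\Sig_-,\Sig_0$, and consider
\[
F(\bK;\Sig_+,\Sig_-,\Sig_0)=\tr\big(\bS^*\bK\bS(\Sig_+-\Sig_-)\big)+\|\bK\bS\Sig_0^{1/2}\|_F^2 .
\]
For $\tau\in[0,1]$, put $\Sig(\tau)=\frac12\Sig_0+\frac\tau2\Sig_++\frac{1-\tau}2\Sig_-$. Let $\psi(\tau)=\E\phi(\sin\bxi)$, where $\bxi$ has covariance $\Sig(\tau)$. By \eqref{eq:A2}, the expected Hessian of $\phi(\sin\bxi)$ agrees with $\bS^*\bK^{\Sig(\tau)}\bS$ off the diagonal. The matrix $\Sig_+-\Sig_-$ has zero diagonal. The Gaussian interpolation formula therefore gives
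\[
\psi'(\tau)=\tfrac14\tr\big(\bS^*\bK^{\Sig(\tau)}\bS(\Sig_+-\Sig_-)\big).
\]
Singular covariances cause no difficulty, since $\phi(\sin\bxi)$ is a trigonometric polynomial.

Because $|\psi|\le1$, there is a $\tau$ with $\psi'(\tau)\le2$. Because $\Sig_0\preceq2\Sig(\tau)$, \eqref{eq:A5} then gives
\[
F(\bK^{\Sig(\tau)};\Sig_+,\Sig_-,\Sig_0)\le8+16=24 .
\]
The function $F$ is convex in $\bK$ and linear in the triple. By the minimax theorem, there is a finite convex combination $(\bar\bK,\bar\bW)$ of the pairs $(\bK^{\Sig},\bW^{\Sig})$ such that $F(\bar\bK;\cdot)\le25$ for \emph{all} triples. Taking $\Sig_-=\mathbf I$, then $\Sig_+=\mathbf I$, and then $\Sig_+=\Sig_-$, and using \eqref{eq:A4}, we obtain
\begin{equation}
\|\bar\bK\|_{[2]}\le25,\qquad\bar\bK+\bar\bW\circ\bT\ \text{is observable}.
\label{eq:A6}
\end{equation}

\subsection{Removal of the weights}
Let $v=\cosh1-1<1$. The power series of $\cosh x-1$ has nonnegative coefficients, so $e\bar W_{ii'}=1+vV_{ii'}$ for some correlation matrix $\bV$. The entrywise reciprocal of $\bar\bW$ is therefore
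\[
\bW^\dagger=e\sum_{n\ge0}(-v)^n\bV^{\circ n}.
\]
Put $\bK_*=\bW^\dagger\circ\bar\bK$. By \eqref{eq:A6}, the kernel $\bK_*+\bT$ is observable. By Lemma \ref{lem:schur},
\[
\|\bK_*\|_{[2]}\le\frac{25e}{2-\cosh1}<150 .
\]
This bounds the second infimum in \eqref{eq:B}.

\subsection{The first-order part}
Put $\phi_*(\bmu)=\phi(\bmu)-\frac12\langle\bS\bmu,\bK_*\bS\bmu\rangle$ and $\bh_*(\bmu)=\bh(\bmu)-\bK_*\bS\bmu$. By \eqref{eq:vertex} and \eqref{eq:A1}--\eqref{eq:A3}, on the unit cube we have
\[
|\phi_*|\le76,\qquad\nabla\phi_*=\bS^*\bh_*,\qquad\bh_*+\bt\in\cO .
\]
The choice $\Sig_+=\Sig_-$ above bounds the middle entry of \eqref{eq:norm2} for $\bar\bK$ by $5$. The proof of Lemma \ref{lem:schur} treats each entry separately, so this entry is at most $30$ for $\bK_*$. Hence $\|\bh_*\|\le32$.

Fix $\bm\sigma\in[-1,1]^I$. The mean value theorem, applied to $\tau\mapsto\phi_*(\tau\bm\sigma)$ on $[-1,1]$, gives a $\tau$ with $\langle\bS^*\bh_*(\tau\bm\sigma),\bm\sigma\rangle\le76$. By the minimax theorem, some convex combination $\bar\bh$ of values of $\bh_*$ has $\|\bS^*\bar\bh\|_1\le77$. It also satisfies $\|\bar\bh\|\le32$ and $\bar\bh+\bt\in\cO$. This bounds the first infimum in \eqref{eq:B} and completes the proof.

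\section{Proof of Theorem \ref{thm:attain}}
\label{app:attain}
Fix $\eta>\sqrt{\Bp}$. Choose $\bg$ and $\bG$ so that $\bh=\bg-\bt$ and $\bK=\bG-\bT$ satisfy $\|\bh\|_{[1]}\le\eta$ and $\|\bK\|_{[2]}\le\eta$. Since $I$ is finite, these norms are continuous in the Hilbert norms. We may therefore take each $g_m$ bounded, and each $G_{lm}$ a finite sum of products of bounded functions.

Fix $\bth\in\Omega$. Let $\mathcal F_m\subset\cH_m$ consist of the zero-mean functions $g-u$ with $g$ bounded and $u\in\cU_m$. By \eqref{eq:C1}, the formula $\Lambda_m(g-u)=\cL_mg-u$ defines a linear map $\mathcal F_m\to L^2(P_{m,\theta_m})$ of norm at most $\kappa$. The error of \eqref{eq:est} is
\begin{equation}
\hat T-T=\sum_m\Lambda_mh_m+\sum_{l<m}(\Lambda_l\otimes\Lambda_m)K_{lm}.
\label{eq:B1}
\end{equation}

By the Hahn-Banach theorem, a linear functional bounded by a sum of two seminorms is a sum of two functionals, each bounded by one of them. Also, $\E_{Q_m}[f\mid J_m=j]=\langle f,q\ind{J_m=j}-1\rangle$ for $f\in\cH_m$, and the last function has norm at most $\sqrt q$. Thus \eqref{eq:C2} gives
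\[
\E_{\theta_m}\Lambda_mf=\langle f,a_m+d_m\rangle,\qquad f\in\mathcal F_m,
\]
where $a_m$ is a zero-mean function of $J_m$ with $\|a_m\|\le\kappa\sqrt q$, and $\|d_m\|\le\kappa M^{-1/2}$. Consequently, $\mathbf v=\ba+\mathbf d$ has the form $\bS\bmu+\mathbf d$ with $\|\bmu\|_\infty\le2\kappa q^{3/2}$ and $\|\mathbf d\|\le\kappa$. With $\omega=3\kappa q^{3/2}$, \eqref{eq:vertex} yields
\[
|\langle\bh,\mathbf v\rangle|\le\omega\eta,\qquad\|\bK\mathbf v\|\le\omega\eta,\qquad|\langle\mathbf v,\bK\mathbf v\rangle|\le\omega^2\eta .
\]

Now take the Hoeffding decomposition of \eqref{eq:B1} under $\bth$. The mean is $\langle\bh,\mathbf v\rangle+\frac12\langle\mathbf v,\bK\mathbf v\rangle$. The first-order components are the centered versions of $\Lambda_m(\bh+\bK\mathbf v)_m$. The second-order components are the doubly centered versions of $(\Lambda_l\otimes\Lambda_m)K_{lm}$. Therefore
\[
\E_{\bth}(\hat T-T)^2\le\eta^2\Big[\big(\omega+\tfrac12\omega^2\big)^2+\kappa^2(1+\omega)^2+\tfrac12\kappa^4\Big]\le\omega^4\eta^2,
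\]
where we used $\omega\ge3\kappa\ge3$. Letting $\eta\downarrow\sqrt{\Bp}$ proves the theorem.

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}
By Theorems \ref{thm:bound} and \ref{thm:attain}, Condition C.1 gives $\gamma=C\kappa^4q^6$. We verify the condition for one coordinate and drop the index $m$.

\subsection{Finite parameter sets}
Take all elements of $\Theta$ as test points, and let $\cL$ be the identity. Then C.1 holds with $\kappa=\sqrt q$.

\subsection{The Poisson model}
In this subsection, constants may depend on $s$. Let $\beta=\min\{b,1\}$, and take the test points $\vartheta_j=j\beta/(s+1)$, $0\le j\le s+1$. Let $\mathcal W$ be the span of the functions $\chi_k=\ind{\min(x,s+1)=k}$, $0\le k\le s+1$. The means of the elements of $\mathcal W$ form the span of $1$ and $\theta^ke^{-\theta}$, $k\le s$. This span contains the mean of every feature.

The matrix $[\beta^{-k}\E_{\vartheta_j}\chi_k]_{j,k}$ is invertible for $0<\beta\le1$. Indeed, by Rolle's theorem a nonzero combination of $1,\theta,\dots,\theta^s,e^\theta$ has at most $s+1$ zeros. As $\beta\to0$, the matrix tends to an invertible, column-scaled Vandermonde matrix. Its inverse is thus bounded uniformly in $\beta$. Since $\E_\theta\chi_k\le\beta^k$ on $\Theta$, every $w\in\mathcal W$ satisfies
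\begin{equation}
|\E_\theta w|\le C\max_j|\E_{\vartheta_j}w|,\qquad
\|w\|_\theta\le C\beta^{-(s+1)/2}\max_j|\E_{\vartheta_j}w|,\qquad\theta\in\Theta .
\label{eq:interp}
\end{equation}
Let $\cL g$ be the element of $\mathcal W$ that has the same means as $g$ at the test points. The first inequality in \eqref{eq:interp} gives \eqref{eq:C2}.

For \eqref{eq:C1}, let $f=g-u$. After subtracting a common constant from $g$ and $u$, we may assume that $u=0$ for $x>s$. Since $\cL$ fixes $\mathcal W$,
\[
\cL g-u=f\ind{x\le s}+\cL\big(g\ind{x>s}\big).
\]
For $k\le s$, the function $f(k,\cdot)$ is a polynomial of degree at most $s$. At the $s+1$ nonzero test points it is bounded by $C\beta^{-k/2}\|f\|_Q$. Hence, for $\theta\in\Theta$,
\[
f(k,\theta)^2P_\theta(k)\le C(1+\theta/\beta)^{2s}(\theta/\beta)^ke^{-\theta}\|f\|_Q^2\le C\|f\|_Q^2 .
\]
This bounds the first term. For the second, $g=f$ on $\{x>s\}$, so the Cauchy-Schwarz inequality gives $|\E_{\vartheta_j}g\ind{x>s}|\le C\beta^{(s+1)/2}\|f\|_Q$. The second inequality in \eqref{eq:interp} completes the verification.

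\subsection{The Gaussian model}
\label{sub:gaussC}
We treat the polynomials in $\theta$ of degree at most $s$, for both $s=1$ and $s=2$. Let $\beta=\min\{b,1\}$, and take the five test points $0$, $\pm b$, $\pm(b-\beta)$. For a polynomial $p$, let $\hat p$ be its unbiased estimator, obtained by replacing $\theta$ with $x$ and $\theta^2$ with $x^2-1$. Let $p_f$ be the polynomial of degree at most $s$ that interpolates $\E_\theta f$ at $\pm b$ if $s=1$, and at $0,\pm b$ if $s=2$. Put $\cL g=\hat p_g$.

Let $f=g-u$. The mean of $\cL g-u$ is $p_f$, and these interpolation schemes have bounded norm on $[-b,b]$. This gives \eqref{eq:C2}.

For \eqref{eq:C1}, we may assume that $u=a_1\theta+a_2\theta^2$. Two unit-variance Gaussian densities whose means differ by at most one have overlap at least $c$. Hence $|u(\theta)-u(\theta')|\le C\|f\|_Q$ for test points with $|\theta-\theta'|\le1$. The pairs $(b,b-\beta)$ and $(-b,-b+\beta)$ give
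\[
\beta\big(|a_1|+b|a_2|\big)\le C\|f\|_Q .
\]
If $b\ge1$, write $\cL g-u=\hat p_f+(\hat u-u)$. The coefficient of $\theta^i$ in $p_f$ is at most $Cb^{-i}\|f\|_Q$ in absolute value, and $\|\hat u-u\|_\theta\le C(|a_1|+b|a_2|)$. So \eqref{eq:C1} holds.

If $b<1$, then $|u|\le C\|f\|_Q$ on $\Theta$, and hence $\|g\|_{\theta=0}\le C\|f\|_Q$. By the Cauchy-Schwarz inequality under $P_0$, the function $\E_\theta g$ and its first two derivatives are bounded by $C\|g\|_{\theta=0}$ on $[-1,1]$. The coefficients of $p_g$ obey the same bound, and \eqref{eq:C1} follows.

\subsection{Arbitrary models with $r$ features}
First let $\Theta$ be finite, of any size. On functions $f(x,\theta)$, modulo null functions, define
\[
\|f\|_{\mathrm v}=\max_\theta\|f\|_\theta,\qquad\|f\|_{\mathrm b}=\max_\theta|\E_\theta f|,\qquad\|f\|_{(j)}=\|f\|_{\mathrm b}+2^{-j}\|f\|_{\mathrm v},
\]
for $0\le j\le L=\lceil\log_2M\rceil$. Let $O$ be the closed subspace of functions of $x$ alone. We use Auerbach's lemma: every $n$-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. In particular, every $n$-dimensional subspace is the range of a projection of norm at most $n$.

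\emph{Step 1: a map that fixes the features.} Write $\bar f(\theta)=\E_\theta f$. Let $\mathcal P_1$ and $\mathcal P_2$ be projections of $\|\cdot\|_{\mathrm v}$-norm at most $r$ onto $\{\bar u:u\in\cU\}$ and $\{u-\bar u:u\in\cU\}$. Put $\mathcal Pf=\mathcal P_1\bar f+\mathcal P_2(f-\bar f)$. This map fixes $\cU$, and its range $\mathcal V$ has dimension at most $2r$. It has norm at most $2r$ for both $\|\cdot\|_{\mathrm v}$ and $\|\cdot\|_{\mathrm b}$.

\emph{Step 2: a map that preserves cosets of $O$.} Let $\mathcal F=O+\mathcal V$, and let $\pi$ be the quotient map onto $\mathcal F/O$, which has dimension $n\le2r$. Let $|\cdot|_j$ be the quotient norm of $\|\cdot\|_{(j)}$. Lifting an Auerbach basis gives a linear map $\sigma_j$ such that $\pi\sigma_j$ is the identity and $\|\sigma_jz\|_{(j)}\le2n|z|_j$. Splitting its coordinate functionals by the Hahn-Banach theorem gives linear maps $\alpha_j,\delta_j$ with
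\[
\pi=\alpha_j+\delta_j,\qquad|\alpha_jf|_j\le n\|f\|_{\mathrm b},\qquad|\delta_jf|_j\le n2^{-j}\|f\|_{\mathrm v}.
\]
We telescope over the scales, as in the real interpolation method:
\[
\Lambda_0=\sigma_0\pi+\sum_{j<L}(\sigma_{j+1}-\sigma_j)\delta_j=\sigma_L\pi-\sum_{j<L}(\sigma_{j+1}-\sigma_j)\alpha_j .
\]
Then $\pi\Lambda_0=\pi$, and $\|(\sigma_{j+1}-\sigma_j)z\|_{(j)}\le6n|z|_j$. The first expression gives $\|\Lambda_0f\|_{\mathrm v}\le Cr^2L\|f\|_{\mathrm v}$. The second gives $\|\Lambda_0f\|_{\mathrm b}\le Cr^2L\|f\|_{(L)}$.

Set $\Lambda=\mathcal P+\Lambda_0(\mathrm{id}-\mathcal P)$ on $\mathcal F$. It fixes $\cU$ and satisfies $\pi\Lambda=\pi$, so it maps $O$ into $O$. Its rank $n'$ is at most $CrL$. Its norm is at most $A=Cr^3L$ for both $\|\cdot\|_{\mathrm v}$ and $\|\cdot\|_{(L)}$. Let $\cL$ be its restriction to $O$, so that $\cL g-u=\Lambda(g-u)$.

\emph{Step 3: the test priors.} The dual of a finite $\ell_\infty$-sum is the $\ell_1$-sum of the duals. Hence a functional bounded by $\|f\|_{\mathrm v}$ is bounded by the $L^2$ norm of $f$ under a single prior. Similarly, a functional bounded by $\|f\|_{\mathrm b}$ is bounded by the larger of the absolute means of $f$ under two priors.

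Take Auerbach bases of the range of $\Lambda$ for $\|\cdot\|_{\mathrm v}$ and for $\|\cdot\|_{(L)}$. Their coordinate functionals, composed with $\Lambda$, are bounded by $A\|f\|_{\mathrm v}$ and $A\|f\|_{(L)}$, respectively. Each functional of the first kind needs one prior. Each one of the second kind needs three, after a Hahn-Banach splitting. Use all these priors as test priors, with repetitions so that $q\le CrL$ is the same for every coordinate. The $L^2$ norm under any of them is at most $\sqrt q\|f\|_Q$, and $2^{-L}\le M^{-1/2}$. Thus C.1 holds with $\kappa\le CrL\cdot A\sqrt q$, and $\kappa^4q^6\le Cr^{24}L^{16}$.

\emph{Step 4: infinite parameter sets.} Assume that $R^*<\infty$, and fix $R>\gamma R^*$. For each finite product subset of $\Omega$, Steps 1--3 give a pairwise estimator with risk at most $R$ on that subset. Delete the letters that have probability zero under every parameter. Every remaining vector $\mathbf x$ has positive probability under some $\bth$, so the values of these estimators at $\mathbf x$ are eventually bounded as the subset grows. By Tychonoff's theorem, a subnet converges pointwise. The limit has risk at most $R$ on $\Omega$, by Fatou's lemma. All its mixed differences in three distinct coordinates vanish, so it is pairwise.

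\section{Proofs of Corollaries \ref{cor:mm} and \ref{cor:gauss}}
\label{app:cor}
\subsection{Corollary \ref{cor:mm}}
Let $p_m=\theta_me^{-\theta_m}=\E u_m=\E\hat u_m$. We have $p_m\le\beta_m$, $\E\hat u_m^2\le\beta_m$, and $\E u_m^2\le\beta_m^2$.

For the upper bound, write the error as
\[
(\hat\bu^T\bG\hat\bu-\bu^T\bG\bu)+\bu^T(\bG-\bA)\bu .
\]
The first part has mean zero. Its two Hoeffding components are bounded in $L^2$ by constant multiples of the last two terms of \eqref{eq:mm}. The three components of the second part are bounded by constant multiples of the $\infty\to1$, $\infty\to2$, and Frobenius norms of $\Del(\bG-\bA)\Del$. The first of these norms is the largest.

For the lower bound, take $\cU_m=\operatorname{span}\{1,u_m\}$ and the test points $0$ and $\beta_m$. Dropping the index, put
\[
\cL g=g(0)+\frac{\E_\beta g-g(0)}{\beta e^{-\beta}}\,\hat u .
\]
Let $f=g-au$. The mean of $\cL g-au$ lies between the means of $f$ at the two test points, which gives \eqref{eq:C2}. The event $x=0$ shows that $|g(0)|+|a|\beta\le C\|f\|_Q$. The Cauchy-Schwarz inequality on $\{x\ge1\}$ then gives $|\E_\beta g-g(0)|\le C\sqrt\beta\|f\|_Q$. Thus \eqref{eq:C1} holds as well.

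By Theorems \ref{thm:bound} and \ref{thm:attain}, for any $R>CR^*$ some estimator $g_0+\bg^T\hat\bu+\hat\bu^T\bG\hat\bu$ has risk at most $R$. Here $\bG$ is symmetric with zero diagonal. The bias $g_0+\bg^T\bp+\bp^T(\bG-\bA)\bp$ is bounded by $\sqrt R$ on $\prod_m[0,\beta_m/e]$. Separating its homogeneous parts and polarizing gives
\[
|g_0|+\|\Del\bg\|_1+\|\Del(\bG-\bA)\Del\|_{\infty\to1}\le C\sqrt R .
\]
It follows that $\bg^T(\hat\bu-\bu)+\hat\bu^T\bG\hat\bu-\bu^T\bG\bu$ has second moment at most $CR$ whenever $\theta_m\le\beta_m$ for all $m$.

The first-order component of this variable gives $\sum_mp_m(\bg+2\bG\bp)_m^2\le CR$. Comparing two points $\bp$ of $\prod_m[\beta_m/(2e),\beta_m/e]$ bounds the second term of \eqref{eq:mm} by $C\sqrt R$. At $\theta_m=\beta_m/2$ we have $\operatorname{Var}u_m\le\frac12\operatorname{Var}\hat u_m$ and $\operatorname{Var}\hat u_m\ge c\beta_m$. The second-order component therefore gives $\sum_{l,m}G_{lm}^2\beta_l\beta_m\le CR$, which bounds the third term.

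\subsection{Corollary \ref{cor:gauss}}
The estimator $\bX^T\bG\bX-\tr\bG$ has bias $\bth^T(\bG-\bA)\bth$ and variance $4\|\bG\bth\|^2+2\|\bG\|_F^2$. This proves the upper bound.

For the lower bound, first consider a centered box contained in $\Omega$, ignoring any coordinates of zero width. In \eqref{eq:hoeff}, the terms $T_{lm}$ involve only features of degree one. Apply Appendix \ref{app:attain} separately to the pair terms and to the single terms, using the maps of Appendix \ref{sub:gaussC} with $s=1$ and $s=2$, respectively. For any $R>CR^*$, this gives a quadratic polynomial $\bX^T\bG\bX+\bg^T\bX+g_0$ with risk at most $R$ on the box. Its bias and variance at $\bth$, $-\bth$, and $\mathbf0$ show that, on the box,
\begin{equation}
|\bth^T(\bG-\bA)\bth|\le2\sqrt R,\qquad\|\bG\bth\|\le\sqrt R,\qquad\|\bG\|_F\le\sqrt R .
\label{eq:box}
\end{equation}

For positive semidefinite $\Sig_+,\Sig_-,\Sig_0$ with diagonals in $\mathcal T$, put
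\[
F=\tr\big((\bG-\bA)(\Sig_+-\Sig_-)\big)+\sqrt{\tr(\bG^2\Sig_0)}+\|\bG\|_F .
\]
Given such a triple, let $(b_m^2)$ be the average of the three diagonals. The box with half-widths $b_m$ lies in $\Omega$, and each diagonal is at most $(3b_m^2)$. Grothendieck's inequality \cite{Pisier} states that $|\tr(\mathbf H\Sig)|\le2\|\mathbf H\|_{\infty\to1}$ if $\Sig\succeq0$ has diagonal at most one. Apply it to $\bG-\bA$ and to $\bG^2$, after rescaling the box to a cube and polarizing \eqref{eq:box}. This gives $F\le C\sqrt R$ for the matrix $\bG$ of that box.

The function $F$ is convex in $\bG$ and concave in the triple. By the minimax theorem, a single $\bG$ satisfies $F\le C\sqrt R$ for all triples. Taking each of the three matrices to be $\mathbf0$ or $\bth\bth^T$ proves \eqref{eq:gauss}.

\section{Proof of Theorem \ref{thm:three}}
\label{app:three}
We use three standard facts.
\begin{itemize}
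\item If a polynomial of degree at most $D$ is bounded by one on $[-1,1]$, its linear and quadratic coefficients are at most $D$ and $D^2$ in absolute value \cite{BE}.
\item A polynomial $f$ of degree two in independent uniform signs satisfies $\E|f|\ge\frac19(\E f^2)^{1/2}$ \cite[Ch.~9]{OD}.
\item An $n'\times n$ matrix of independent uniform signs has operator norm at most $C(\sqrt{n'}+\sqrt n+t)$ with probability at least $1-2e^{-t^2}$ \cite[Thm.~4.4.5]{Ver}.
\end{itemize}

\subsection{Construction}
Let $n=k^3$. For $\ba_1,\dots,\ba_{kn}\in\{\pm1\}^n$, define $w_i(\by)=(\ba_i^T\by/n)^2$ on $[-1,1]^n$. Apply the third fact with a union bound over the at most $(ek)^n$ index sets of size $n$. It shows that the $\ba_i$ can be chosen so that, for all $\by$,
\begin{equation}
\sum_{i=1}^{kn}w_i(\by)\le Ck,\qquad\sum_{i\in J}w_i(\by)\le C\log k\quad\text{whenever }|J|=n .
\label{eq:frame}
\end{equation}
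There are $kn$ \emph{target} coordinates, indexed by $i$, and $n$ \emph{context} coordinates, indexed by $j$. The functional is
\[
T=\sum_iw_i(\by)\,u_i .
\]
\begin{itemize}
\item In the Poisson model, the targets have $\Theta_i=[0,b]$ with $b=k^{-2}$, and the contexts have $\Theta_j=[0,2]$. The variables $u_i$, $\hat u_i$, $y_j$ are those of \eqref{eq:u}.
\item In the Gaussian model, the targets have $\Theta_i=[-b,b]$ with $b=k^{-1}$, and the contexts have $\Theta_j=[-L,L]$ for a large $L$. We put $u_i=\theta_i$, $\hat u_i=X_i$, and $y_j=\theta_j/L$.
\end{itemize}
In both models $|u_i|\le b$, and $\hat u_i-u_i$ has mean zero and variance at most $k^2b^2$.

\subsection{Upper bound on $R^*$}
In the Poisson model $\by$ is observed. Let $J$ index the $n$ largest weights, and use the estimator $\sum_{i\notin J}w_i(\by)\hat u_i$. By \eqref{eq:frame}, the omitted part of $T$ is at most $Cb\log k$ in absolute value. Each remaining weight is at most $C(\log k)/n$, so $\sum_{i\notin J}w_i^2\le Ck^{-2}\log k$. Conditioning on the contexts gives
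\begin{equation}
R^*\le Cb^2\log^2k .
\label{eq:upper3}
\end{equation}
In the Gaussian model, replace $y_j$ by $X_j/L$ clipped to $[-1,1]$. For $L$ large enough, this changes $T$ by at most $b$ in $L^2$, uniformly over $\Omega$. The same argument then gives \eqref{eq:upper3}.

\subsection{Lower bound on $R_D$}
Let $\hat T$ have order $D\ge3$ and risk at most $R$ at the vertices of $\Omega$, and put $\varepsilon=\hat T-T$. We use independent priors on the endpoints. Let $\sigma_i=\pm1$ indicate whether $\theta_i$ is the upper or the lower endpoint, with $\E\sigma_i=\mu_i\in[-1,1]$. Choose the prior of the $j$th context so that $\E y_j=\nu_j\in[-\frac12,\frac12]$. This is possible in both models, and the prior is affine in $\nu_j$.

The function $\phi(\bmu,\bnu)=\E\varepsilon$ is a multilinear polynomial of degree at most $D$, bounded by $\sqrt R$. Put
\[
\phi_i(\bnu)=\partial_{\mu_i}\phi(\mathbf0,\bnu)=\E[\varepsilon\sigma_i],
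\]
and let $\phi_i^{(2)}$ be its homogeneous part of degree two. Apply the first fact along lines through the origin, first in $\bmu$ and then in $\bnu$, to arbitrary signed sums over $i$. This gives
\begin{equation}
\sum_i|\phi_i(\bnu)|\le D\sqrt R,\qquad\sum_i|\phi_i^{(2)}(\bnu)|\le D^3\sqrt R .
\label{eq:E1}
\end{equation}

Next we use the fact that $X_i$ says little about $\sigma_i$. At $\bmu=\mathbf0$, let $\hat\sigma_i=\E[\sigma_i\mid X_i]$ and $\lambda=\E[u_i(\sigma_i-\hat\sigma_i)]$. We claim that
\[
\E\hat\sigma_i^2\le4/k^2,\qquad\lambda\ge b/4 .
\]
In the Poisson model, $\hat\sigma_i=1$ if $X_i>0$, and $\hat\sigma_i=-\tanh(b/2)$ otherwise. So $\E\hat\sigma_i^2\le b$ and $\lambda\ge be^{-b}/2$. In the Gaussian model, $\hat\sigma_i=\tanh(bX_i)$. So $\E\hat\sigma_i^2\le b^2(1+b^2)$ and $\lambda=b(1-\E\hat\sigma_i^2)$. The claim follows in both cases.

The variable $\sigma_i-\hat\sigma_i$ is orthogonal to $\hat T$ and to all terms of $T$ except the $i$th. Therefore
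\[
\big|\phi_i(\bnu)+\lambda\,\E w_i(\by)\big|=\big|\E[\varepsilon\hat\sigma_i]\big|\le2\sqrt R/k .
\]
The quadratic part of $\E w_i(\by)$ is $n^{-2}\sum_{j\ne j'}a_{ij}a_{ij'}\nu_j\nu_{j'}$, which is at least $1/8$ at $\bnu=\ba_i/2$. The first fact now gives
\begin{equation}
|\phi_i^{(2)}(\ba_i/2)|\ge b/32-2D^2\sqrt R/k .
\label{eq:E2}
\end{equation}

The polynomial $\phi_i^{(2)}$ has fewer than $n^2$ coefficients. By the Cauchy-Schwarz inequality and the second fact, the average of $|\phi_i^{(2)}|$ over $\{\pm\frac12\}^n$ is at least $|\phi_i^{(2)}(\ba_i/2)|/(9n)$. Summing over the $kn$ targets and using \eqref{eq:E1} and \eqref{eq:E2}, we get
\[
D^3\sqrt R\ge\frac k9\Big(\frac b{32}-\frac{2D^2\sqrt R}k\Big).
\]
Hence $R\ge ck^2b^2/D^6$. Since $k^2\asymp\sqrt M$, comparison with \eqref{eq:upper3} proves \eqref{eq:gap}, both for the intervals and for their endpoints.

\section{Proof of Theorem \ref{thm:local}}
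\label{app:local}
There is a collection $\mathcal C$ of at most $Cn^2$ vectors in $\{\pm1\}^n$ such that the entries of a uniform element of $\mathcal C$ are four-wise independent uniform signs \cite{ABI}. The first coordinate of the model has a parameter $\ba\in\mathcal C$. Its observation $X_0$ is a list of $n$ vectors. The list contains $\ba$ at a uniformly random position, and the other $n-1$ entries, the decoys, are independent and uniform on $\mathcal C$. The remaining $n$ coordinates have parameters $y_j\in\{\pm1\}$, which are observed exactly. The functional is $T=\ba^T\by/n$.

For the upper bound, output the value $\ba'^T\by/n$ of largest modulus among the list entries $\ba'$. The error is at most twice the largest modulus among the decoys. Each decoy satisfies $\E(\ba'^T\by/n)^4\le3/n^2$. Hence $R^*\le4\sqrt{3/n}\le7/\sqrt n$.

For the lower bound, let $\hat T$ have order $D$ and risk at most $R$. It is a multilinear polynomial of degree at most $D$ in $\by$, with linear part $\bg(X_0)^T\by$. By convexity, the multilinear extension of the error has $L^2$ norm at most $\sqrt R$ throughout $[-1,1]^n$. The first fact of Appendix \ref{app:three} extends by duality to $L^2$-valued polynomials. It gives
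\[
\big\|(\bg(X_0)-\ba/n)^T\by\big\|_{\ba}\le D\sqrt R\qquad\text{for all }\ba\in\mathcal C,\ \by\in\{\pm1\}^n .
\]
Taking $\by=\ba$ gives $\E_{\ba}[\bg^T\ba]\ge1-D\sqrt R$. Averaging the square over $\by$ gives $(\E_{\ba}\|\bg\|^2)^{1/2}\le D\sqrt R+n^{-1/2}$.

Now let $\ba$ be uniform on $\mathcal C$. Then $\E[\ba\mid X_0]$ is the average of the list, whose expected squared norm is one. The Cauchy-Schwarz inequality gives
\[
1-D\sqrt R\le D\sqrt R+n^{-1/2}.
\]
For $n\ge4$ this implies $R\ge1/(16D^2)$.

\end{document}
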